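# Exactly normal errors for log normalizing constants at the cost of ordinary annealing

Claude

*Autonomous unpublished manuscript*

**Summary**

The Tootsie Pop Algorithm (TPA) estimates a log ratio $\psi$ of normalizing constants with an output whose distribution is known exactly, but it needs about $\psi^2/\epsilon^2$ samples to reach standard error $\epsilon$. Later annealing methods are almost quadratically faster, and they give up the exact distribution. This paper obtains both properties at once. Given exact samples from the tempered distributions of a nonnegative energy, a bound $q\ge\max\{\psi,1\}$, and a bound $h$ on the mean energy, the algorithm returns a draw from precisely $\mathrm N(\psi,\epsilon^2)$, for any $\epsilon\le 1$. When no energy lies strictly between 0 and 1, the expected number of samples is $O(q\min\{q,\ln(2+h)\}/\epsilon^2)$. For large $q$ and $h$ and small $\epsilon$, this matches the known lower bound for all estimators based on sampled energies. For a bounded energy and a finite range of inverse temperatures, the whole log partition function can be estimated with an error that is a known Gaussian process, at an extra polylogarithmic factor in cost. The Poisson output of TPA, by contrast, cannot be produced at less than quadratic cost.

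*Keywords and Phrases:* Exact error distribution; Integrated likelihood; Omnithermal approximation; Perfect simulation.

## 1. INTRODUCTION

The error of a Monte Carlo estimate usually has a distribution that depends on unknown features of the model. TPA (Huber and Schott, 2011) is an exception. Its output is Poisson, with a mean determined by the quantity being estimated, and so it supports exact confidence statements and an exact Bayesian analysis. The purpose of this work is to find out how many samples such exactness requires.

Let $\mu$ be a finite measure and $H\ge0$ a measurable function, called the energy. Set

$$Z(\beta)=\int e^{-\beta H}\,d\mu,\qquad d\pi_\beta=\frac{e^{-\beta H}}{Z(\beta)}\,d\mu,\qquad \psi=\ln\frac{Z(0)}{Z(B)}.$$

Here $0<B\le\infty$, $Z(\infty)=\mu(H=0)$, and $Z(B)>0$. For example, if $\mu$ is a prior, $B=1$, and $H=-\ln L$ for a likelihood $0<L\le1$, then $e^{-\psi}$ is the integrated likelihood.

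A *draw* is the value $H(X)$ for a fresh $X\sim\pi_\beta$, at any chosen $\beta\in[0,B]$. As usual for this problem, cost is the number of draws. Real arithmetic and auxiliary random variables are not counted.

A run of TPA starts at $\beta=0$ and repeatedly moves from $\beta$ to $\beta+E/H(X)$, where $X\sim\pi_\beta$ and $E\sim\mathrm{Ex}(1)$. The number of moves that land below $B$ is $\mathrm{Po}(\psi)$, and the run takes $1+\psi$ draws on average. Standard error $\epsilon$ therefore costs about $\psi^2/\epsilon^2$ draws.

Suppose that $q\ge\psi$ and $h\ge \mathrm E_{\pi_0}[H]$ are known, and that $H$ takes no values in $(0,1)$. A series of papers (Štefankovič et al., 2009; Huber, 2015; Kolmogorov, 2018; Guo et al., 2026) reduced the cost of estimation to $O(q\ln h/\epsilon^2)$. The errors of those estimators can be bounded, but their distributions depend on the model. The following theorem removes this dependence. Throughout, $C$ denotes an absolute constant that may change from line to line.

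**Theorem 1** *Given $\epsilon\in(0,1]$ and $q\ge\max\{\psi,1\}$, a random variable with distribution exactly $\mathrm N(\psi,\epsilon^2)$ can be generated with an expected number of draws at most*

*(i) $Cq\ln(2+hB/q)\,\epsilon^{-2}$, if $B<\infty$ and a bound $h\ge \mathrm E_{\pi_0}[H]$ is given;*

*(ii) $Cq\ln(2+h)\,\epsilon^{-2}$, if such an $h$ is given and $H$ takes no values in $(0,1)$;*

*(iii) $Cq^2\epsilon^{-2}$, with no further assumption.*

Nothing is assumed about the variance of $H$. For the integrated likelihood above, Jensen's inequality gives $\psi\le \mathrm E_{\pi_0}[H]$. A single bound $h\ge1$ on the prior mean of $-\ln L$ then yields an exactly normal estimate from $O(h/\epsilon^2)$ draws.

Section 2 describes the symmetry behind the method, and Section 3 uses it to prove Theorem 1. Section 4 treats all temperatures at once, and Section 5 applies the results to the Ising model. Section 6 gives lower bounds. A comparison with earlier work follows, and the last section considers how the output can be used.

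## 2. SLIDING THE COOLING SCHEDULE

It suffices to treat $\epsilon\le1/10$, since independent normal noise can be added afterwards. In Sections 2 and 3, assume this and set $m=\lceil120q/\epsilon^2\rceil$.

The method needs three ingredients, which together will be called a *shift family*.

(a) Distributions $P_k$ for a data set $D$, indexed by the integers $|k|\le m$, each of which can be simulated.

(b) A real function $\Lambda_D$, computable from $D$, such that $\Lambda_D(0)=0$ and

$$\frac{dP_k}{dP_0}(D)=\exp\big(k\psi-\Lambda_D(k)\big).\tag{1}$$

(c) The bound $\mathrm E_k[R_D]\le\epsilon^2/8$ for all $|k|\le m$, where $\mathrm E_k$ is expectation under $P_k$ and

$$R_D=\max_{|j|<m}\big|\Lambda_D(j+1)-2\Lambda_D(j)+\Lambda_D(j-1)\big|.$$

The only unknown in (1) is $\psi$. So if $k$ is chosen at random and then $D\sim P_k$, the conditional distribution of $k$ given $D$ is a known exponential family with natural parameter $\psi$. Ingredient (c) will allow acceptance/rejection to reshape that family into a normal one.

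### 2.1. *Ramps*

Consider independent draws along a schedule that is constant at both ends. Sliding the schedule by one place removes one draw at the hot end and adds one at the cold end. Every intermediate temperature is still used exactly once, so all the intermediate normalizing constants cancel. The next lemma makes this precise.

**Lemma 1** *Under the assumptions of Theorem 1(i), there is a shift family for which a data set takes at most $Cm\ln(2+hB/q)$ draws.*

*Proof.* Write $e(\beta)=\mathrm E_{\pi_\beta}[H]$. This function is nonincreasing, and $\int_0^Be(\beta)\,d\beta=\psi$.

Let $F(s)=\int_{-\infty}^s\max\{0,1-|u|\}\,du$. Then $F$ rises from 0 to 1 over $[-1,1]$, and $F'$ is 1-Lipschitz. For an interval $[a,b]\subseteq[0,B]$, set

$$t_j=a+(b-a)F(j/m),\qquad j\in\mathbb Z.$$

Under $P_k$, let $H_j$ be an independent draw at $t_{j+k}$, for $j=-2m,\dots,2m$. If $-m\le k<m$, then

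$$\prod_{j=-2m}^{2m}\frac{Z(t_{j+k})}{Z(t_{j+k+1})}=\frac{Z(t_{k-2m})}{Z(t_{k+2m+1})}=\frac{Z(a)}{Z(b)}.$$

Consequently, for $|k|\le m$,

$$\frac{dP_k}{dP_0}=\exp\Big(k\ln\frac{Z(a)}{Z(b)}-\sum_j(t_{j+k}-t_j)H_j\Big).\tag{2}$$

The second differences of $(t_j)$ are at most $(b-a)/m^2$ in absolute value. So the second differences in $k$ of the sum in (2) are all bounded in absolute value by $(b-a)m^{-2}\sum_jH_j$. Under every $P_k$, this bound has mean at most $5(b-a)e(a)/m$.

Now let $n$ be the least positive integer with $2^{1-n}hB\le q$. Put $b_0=0$ and $b_i=2^{i-n}B$ for $1\le i\le n$. Carry out the construction independently on each $[b_i,b_{i+1}]$, with the same $k$ for all of them. Multiplying the ratios (2) gives (1).

The first interval satisfies $b_1e(0)\le q$. For $i\ge1$ we have $b_{i+1}-b_i\le2(b_i-b_{i-1})$, and so

$$\sum_{i=0}^{n-1}(b_{i+1}-b_i)e(b_i)\le q+2\sum_{i=1}^{n-1}\int_{b_{i-1}}^{b_i}e(\beta)\,d\beta\le3q.$$

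Hence $\mathrm E_k[R_D]\le15q/m\le\epsilon^2/8$. A data set takes $(4m+1)n$ draws. □

### 2.2. *Poisson counts*

TPA itself provides a second shift family. It is more expensive, but it needs no bound on the energy.

**Lemma 2** *If $0\le\psi\le q$, there is a shift family for which a data set takes at most $3m$ independent $\mathrm{Po}(\psi)$ variables.*

*Proof.* Under $P_k$, let $D$ be the sum of $2m-k$ such variables. Then (1) holds with $\Lambda_D(k)=-D\ln(1-k/(2m))$. On $[-m,m]$, the second derivative of this function lies between 0 and $D/m^2$. So $\mathrm E_k[R_D]\le3q/m\le\epsilon^2/8$. □

## 3. FROM A SHIFT FAMILY TO A NORMAL DRAW

Costs will be combined by Wald's argument: if each call to a subroutine has expected cost at most $c$ given the past, the total expected cost is at most $c$ times the expected number of calls.

### 3.1. *A preliminary estimate*

Let $J_D=(\Lambda_D(1)-\Lambda_D(-1))/2$. The subscript $D$ is dropped when there is no ambiguity.

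**Lemma 3** *For every data set and every $|k|\le m$,*

$$|\Lambda(k)-kJ|\le Rk^2/2.\tag{3}$$

*If $|k|\le1/\epsilon$, then $P_k\big(R\le\epsilon^2/2,\ |J-\psi|\le4\epsilon\big)\ge1/2$.*

*Proof.* The difference $\Lambda(1)-\Lambda(0)-J$ is half of a second difference. Hence $|\Lambda(i)-\Lambda(i-1)-J|\le(i-1/2)R$ for $1\le i\le m$. Summing gives (3) for $k\ge0$, and negative $k$ is symmetric.

Let $d=\lceil1/\epsilon\rceil$ and $k'=k\pm d$, so that $|k'|\le2.1/\epsilon\le m$. When $R\le\epsilon^2/2$, (3) gives

$$\Lambda(k')-\Lambda(k)\le\pm dJ+\epsilon^2(k^2+k'^2)/4\le\pm dJ+1.4.$$

Since $dP_{k'}/dP_k$ has mean 1 under $P_k$, it follows that

$$\mathrm E_k\big[e^{\pm d(\psi-J)}\,\mathbf 1(R\le\epsilon^2/2)\big]\le e^{1.4}.$$

By Markov's inequality, $P_k(R\le\epsilon^2/2,\ |J-\psi|>4\epsilon)\le2e^{-2.6}<1/4$. By (c) and Markov's inequality again, $P_k(R>\epsilon^2/2)\le1/4$. □

### 3.2. *Coins*

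A $p$-coin is a Bernoulli variable with mean $p$. Three standard ways of transforming coins of unknown mean are needed.

* *Exponentials* (see Beskos et al., 2006). Flip a $p$-coin $\mathrm{Po}(\lambda)$ times. All the flips are tails with probability $e^{-\lambda p}$.

* *Powers* (see Mendo, 2019). Let $0\le s<1$ and $p>0$. At step $i=1,2,\dots$, flip the coin. On heads return 1, and on tails return 0 with probability $s/i$. By the binomial series this is a $p^s$-coin. It takes at most $1/p$ flips on average.

* *Doubling* (Huber, 2016a). If it is known that $p\le1/4$, a $2p$-coin can be made from at most 38 flips on average.

The schedule can only slide by whole steps. The next lemma supplies the effect of a fractional step.

**Lemma 4** *Let $c\in\mathbb R$ and $v\in(-1,1)$, and define $p$ by $p/(1-p)=e^{\psi-c}$. A coin with mean*

$$p^{2+v}(1-p)^{2-v}=p^2(1-p)^2e^{v(\psi-c)}$$

*can be made from at most 28 data sets on average.*

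*Proof.* To flip a $p$-coin, repeat the following until it returns a value. Choose $k\in\{0,1\}$ uniformly, generate $D\sim P_k$, and put $\lambda=\Lambda_D(1)$. If $k=1$, return heads with probability $\min\{1,e^{\lambda-c}\}$. If $k=0$, return tails with probability $\min\{1,e^{c-\lambda}\}$.

One trial returns tails with probability $w=\frac12\mathrm E_0[\min\{1,e^{c-\lambda}\}]$. By (1), it returns heads with probability $e^{\psi-c}w$, so the odds are correct. Also

$$(1+e^{\psi-c})w\ge\tfrac12\mathrm E_0[\min\{1,e^{\psi-\lambda}\}]\ge\tfrac14e^{-1/2}>\tfrac17,$$

because Lemma 3 gives $P_0(\lambda\le\psi+1/2)\ge1/2$. Each flip therefore takes at most 7 data sets on average.

Now flip twice, and return 0 unless the result is heads followed by tails. In that case, return the product of a $p^{1+v}$-coin and a $(1-p)^{1-v}$-coin. The expected number of flips is at most

$$2+p(1-p)\big(2+p^{-1}+(1-p)^{-1}\big)\le4.\qquad\square$$

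### 3.3. *The center of the distribution*

Let $I=[-q,5q]$. In the algorithm below, "restart" discards all random choices and returns to line 1.

**Algorithm 3.1** Slide$(q,\epsilon)$

**Input:** Bound $q$, standard error $\epsilon$, a shift family

**Output:** $Y\sim\mathrm N(\psi,\epsilon^2)$ conditioned to lie in $I$

```
1  U ← N(0, 2/ε²),  K ← U rounded toward zero
2  if |K| > m then restart
3  D ← P_K,  Y ← J_D + ε²U
4  if R_D > ε²/2 or J_D ∉ I or Y ∉ I then restart
5  with probability 1 − exp(Λ_D(K) − K·J_D − ε²U²/4), restart
6  using fresh data, flip the coin of Lemma 4 with c = J_D, v = U − K
7  if it shows 0 then restart, else return Y
```

**Theorem 2** *If $0\le\psi\le q$, Algorithm 3.1 has the stated output distribution and uses at most $C$ data sets on average.*

*Proof.* At line 5 we have $R\le\epsilon^2/2$ and $K^2\le U^2$. By (3), the exponent there lies in $[-\epsilon^2U^2/2,\,0]$, so the line is well defined.

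Consider the density of $(U,D)$, with respect to $du\times P_0$, on the event that a single pass succeeds. It vanishes unless the tests in line 4 are passed. Those tests force $|u|\le6q/\epsilon^2\le m$, so line 2 imposes no further restriction. Let $k$ be $u$ rounded toward zero, and let $p/(1-p)=e^{\psi-J}$. Where the tests are passed, the density is proportional to the product of the factors from lines 1, 3, 5 and 6:

$$e^{-\epsilon^2u^2/4}\cdot e^{k\psi-\Lambda(k)}\cdot e^{\Lambda(k)-kJ-\epsilon^2u^2/4}\cdot p^2(1-p)^2e^{(u-k)(\psi-J)}.$$

With $y=J+\epsilon^2u$, this product equals

$$p^2(1-p)^2\exp\Big(\frac{(\psi-J)^2}{2\epsilon^2}\Big)\cdot\exp\Big(-\frac{(y-\psi)^2}{2\epsilon^2}\Big).$$

The first factor, and the conditions $R\le\epsilon^2/2$ and $J\in I$, do not involve $y$. The second factor, and the condition $y\in I$, do not involve $D$. The change from $u$ to $y$ has constant Jacobian. Integrating out $D$ shows that an accepted $Y$ is $\mathrm N(\psi,\epsilon^2)$ conditioned on $I$.

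It remains to bound the cost. We have $\Pr(|U|\le1/\epsilon)>1/2$. Given this event, Lemma 3 shows that $R\le\epsilon^2/2$ and $|J-\psi|\le4\epsilon$ with probability at least $1/2$. Then $J$ and $Y$ are within $1/2$ of $\psi$, so both lie in $I$. Line 5 is passed with probability at least $e^{-1/2}$. Also $p$ and $1-p$ exceed $0.4$, so line 7 is passed with probability at least $0.4^4$.

A pass therefore succeeds with probability more than $1/300$, and it uses at most 29 data sets on average. □

The calculation of the output distribution used only (a) and (b). Incorrect values of $q$ or $h$ can make Algorithm 3.1 slow or keep it from stopping, but any value it returns has the stated distribution.

### 3.4. *The tails*

**Lemma 5** *If $0\le\psi\le q$, an exact $\mathrm N(\psi,\epsilon^2)$ variable can be generated from at most one call to Algorithm 3.1 and an average of at most $C$ independent $\mathrm{Po}(\psi)$ variables.*

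*Proof.* First make a coin with mean $x=\psi/(4q)$. Keep each point of a $\mathrm{Po}(\psi)$ count with probability $1/(4q)$. Some point is kept with probability $p=1-e^{-x}\le1/4$, and

$$x=-\ln(1-p)=\sum_{j\ge1}2^{-j}\,j^{-1}(2p)^j.$$

So choose $j$ with probability $2^{-j}$, and multiply a $(1/j)$-coin by $j$ independent $2p$-coins. This uses at most 76 Poisson variables on average.

Now generate $A\sim\mathrm N(0,\epsilon^2)$. If $A<-q$, put $y=A$ and $\xi=x$. If $A>q$, put $y=4q+A$ and $\xi=1-x$. In both cases $|y-\psi|=|A|+4q\xi$. Using exponential coins, return $y$ with probability

$$\exp\big(-(4q|A|\xi+8q^2\xi^2)/\epsilon^2\big).$$

The values returned in this way have exactly the $\mathrm N(\psi,\epsilon^2)$ density on the complement of $I$. If $|A|\le q$, or if $y$ is not returned, call Algorithm 3.1. This happens with exactly the normal probability of $I$, so the result is normal.

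Given $A$ with $|A|>q$, the expected number of $x$-coins is at most $(4q|A|+16q^2)/\epsilon^2\le20A^2/\epsilon^2$. Overall it is at most 20. □

Lemmas 2 and 5 and Theorem 2 give the following, which applies to every nested family of sets on which TPA can be run.

**Corollary 2.1** *Let $0\le\psi\le q$, with $q\ge1$ known, and let $\epsilon\in(0,1]$. An exact $\mathrm N(\psi,\epsilon^2)$ variable can be generated from an average of at most $Cq/\epsilon^2$ independent $\mathrm{Po}(\psi)$ variables.*

*Proof of Theorem 1.* A run of TPA gives a $\mathrm{Po}(\psi)$ variable from at most $2q$ draws on average. So (iii) follows from Corollary 2.1, and (i) follows from Lemma 1, Theorem 2 and Lemma 5.

If $B\le2q$, then (ii) follows from (i). Otherwise $e(2q)\le\psi/(2q)\le1/2$. Since positive energies are at least 1, this gives $\pi_{2q}(H=0)\ge1/2$, and hence $\ln(Z(2q)/Z(B))\le\ln2$. Apply (i) on $[0,2q]$, and apply (iii) with bound 1 on $[2q,B]$. Use variance $\epsilon^2/2$ for each, and add the two independent results. □

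## 4. OMNITHERMAL APPROXIMATION

Huber and Schott call an approximation *omnithermal* if it holds at all temperatures simultaneously. Write $\psi(\beta)=\ln(Z(0)/Z(\beta))$. The entire error curve can be given a known Gaussian distribution.

**Theorem 3** *Suppose $0\le H\le h$, $B<\infty$ and $q\ge\max\{\psi(B),1\}$, with $h>0$ and $q$ known. Let $\ell=q\ln(2+hB/q)$ and $\epsilon\in(0,1]$. There is a continuous centered Gaussian process $G$ on $[0,B]$, whose distribution depends only on $(q,h,B,\epsilon)$, with $\mathrm E[\sup|G|]\le\epsilon$. A random function $\hat\psi(\cdot)$ for which $\hat\psi(\cdot)-\psi(\cdot)$ has exactly the distribution of $G$ can be generated from an average of at most $C\ell\ln^3(2+\ell)\,\epsilon^{-2}$ draws.*

The function is specified by infinitely many normal coefficients. The next lemma ensures that only finitely many of them require any draws.

**Lemma 6** *For any $\alpha>0$, an exact $\mathrm N(\alpha x,1)$ variable can be generated from an average of at most $C(\alpha+\alpha^2)$ flips of an $x$-coin.*

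*Proof.* The number of heads in $\mathrm{Po}(1)$ flips is $\mathrm{Po}(x)$. So for $\alpha\ge1$, apply Corollary 2.1 with $q=1$ and $\epsilon=1/\alpha$, and rescale.

For $\alpha<1$, let $\phi$ be the standard normal density, and use acceptance/rejection with envelope $g(y)=\phi(y)e^{\alpha\max\{y,0\}}$. Accept $y$ with probability $\exp(-\alpha|y|\xi-\alpha^2x^2/2)$, where $\xi=x$ for $y\le0$ and $\xi=1-x$ for $y>0$. The product of $g(y)$ and this probability is $\phi(y-\alpha x)$. With exponential coins, the expected number of flips is at most $\int g(y)(\alpha|y|+\alpha^2)\,dy\le C\alpha$. □

*Proof of Theorem 3.* Use the grid

$$\beta_0=0,\qquad\beta_{i+1}=\min\{B,\beta_i+\Delta_i\},\qquad\Delta_i=\max\{1/h,\beta_i/q\}.$$

It has $M\le C\ell$ cells, and $\Delta_{i+1}\le(1+1/q)\Delta_i$. Since $e(\beta)\le\min\{h,q/\beta\}$, we have $e(\beta_i)\le1/\Delta_i$. In particular, $\psi(\cdot)$ rises by at most 1 across each cell. Let $s\in(0,1]$ be a noise level to be chosen later.

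*Values on the grid.* Consider $n$ consecutive cells starting at $\beta_i$, with total length $B'$. Theorem 1(i) applies to the measure $e^{-\beta_iH}d\mu$, with bounds $q'=\min\{n,q\}$ and $h'=1/\Delta_i$. Here

$$h'B'\le\sum_{j<n}(1+1/q)^j\le q'e^{n/q}.$$

So the increase of $\psi(\cdot)$ across these cells can be estimated with error exactly $\mathrm N(0,s^2)$, at expected cost at most $Cq'(1+n/q)/s^2\le Cn/s^2$.

Do this independently for every dyadic block of cells. The total cost is at most $CM\ln(2M)/s^2$. Define $\hat\psi(\beta_i)$ by adding the estimates for the at most $1+\log_2M$ blocks given by the binary expansion of $i$. The errors on the grid are then jointly normal, with mean zero and known covariance.

*A coin for the variance.* Fix a cell $[a,a+\delta]$ and a point $\beta$ in it. We make a coin with mean $\delta^2\mathrm{Var}_{\pi_\beta}(H)/128$ from an average of at most $C$ draws.

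If $\delta\le1/h$, take two draws $H_1,H_2$ at $\beta$, and return 1 with probability $\delta^2(H_1-H_2)^2/256$.

Otherwise $\delta\le a/q$. Put $\gamma=\delta/8$ and $p=Z(\beta)/Z(\beta-\gamma)$. Then

$$1-p\le\gamma\,e(\beta-\gamma)\le\gamma q/(a-\gamma)\le1/7.$$

A $p$-coin takes one draw, because $p=\mathrm E_{\pi_{\beta-\gamma}}[e^{-\gamma H}]$. Doubling then gives a coin with mean

$$\sum_{j\ge0}2^{-j-1}\big(2(1-p)\big)^j=\frac1{2p}.$$

Take two draws $H_1,H_2$ at $\beta-\gamma$, and return 1 with probability $\gamma^2(H_1-H_2)^2e^{-\gamma(H_1+H_2)}$, which is at most 1. This coin has mean $2\gamma^2p^2\mathrm{Var}_{\pi_\beta}(H)$. Multiplying it by two independent $1/(2p)$-coins gives the required mean.

*Values inside a cell.* Let $f(t)=\psi(a+t\delta)$ for $t\in[0,1]$, so that $-f''(t)=\delta^2\mathrm{Var}_{\pi_{a+t\delta}}(H)$. The difference between $f$ and its chord is a uniformly convergent sum of tent functions, one for each dyadic interval $[u,u+w]\subseteq[0,1]$. The height of the tent is

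$$f(u+w/2)-\frac{f(u)+f(u+w)}2=\frac{w^2}8\,\mathrm E[-f''(\tau)],$$

where $\tau$ has the symmetric triangular distribution on the interval. So the height is $16w^2x$, where an $x$-coin is obtained by choosing $\tau$ and flipping the coin for the variance.

For each tent, use Lemma 6 with $\alpha=32w^{3/2}/s$ to generate an independent $\mathrm N(16w^2x,\,s^2w/4)$ variable. There are $2^j$ intervals with $w=2^{-j}$. The expected cost for the whole cell is therefore at most

$$C\sum_{j\ge0}2^j\big(2^{-3j/2}s^{-1}+2^{-3j}s^{-2}\big)\le Cs^{-2}.$$

Define $\hat\psi$ on the cell by interpolating its grid values linearly and adding the tents with these random heights. By Lévy's construction, the errors in the tents sum to $s$ times a standard Brownian bridge.

*The size of the error.* The process $G=\hat\psi-\psi$ is the linear interpolation of the grid errors, plus an independent scaled bridge on each cell. Its distribution does not depend on $\mu$ or $H$. Each grid error has variance at most $(1+\log_2M)s^2$. The absolute value of a standard bridge ever exceeds $t$ with probability at most $2e^{-2t^2}$. Union bounds give $\mathrm E[\sup|G|]\le C_1s\ln(2M)$ for an absolute constant $C_1\ge2$. Take $s=\epsilon/(C_1\ln(2M))$. □

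## 5. EXAMPLE: THE ISING MODEL

Let $(V,E)$ be a connected graph with at least one edge. Let $\mu$ be counting measure on $\{0,1\}^V$, and let $H$ count the edges whose endpoints disagree. Exact draws are available from coupling from the past (Propp and Wilson, 1996).

The bounds $q=|V|$ and $h=|E|$ hold for every $B$. So an exactly normal estimate of $\ln Z(B)$ takes $O(|V|\ln(2+|E|)/\epsilon^2)$ draws. For bounded degree and fixed $B$, Theorem 1(i) improves this to $O(|V|/\epsilon^2)$. Keeping only the edges of a spanning tree shows that $\psi\ge(|V|-1)\ln(2/(1+e^{-B}))$, so TPA needs order $|V|^2/\epsilon^2$ draws.

Now suppose a configuration $y$ is observed and $\beta$ has a prior $\nu$ on $[0,B]$, with $B<\infty$. The integrated likelihood involves $1/Z(\beta)$ at every temperature. By Theorem 3, a positive unbiased estimate of it is

$$2^{-|V|}\int\exp\Big(-\beta H(y)+\hat\psi(\beta)-\tfrac12\mathrm{Var}\,G(\beta)\Big)\,\nu(d\beta).$$

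## 6. LOWER BOUNDS

In this section $H$ takes no values in $(0,1)$, and algorithms learn about the model only through draws.

Guo et al. (2026, Theorem 1.3) prove the following for $q\ge256$, $h\ge e^{256}$ and $0<\eta<1/4$. Suppose an algorithm estimates $e^\psi$ within relative error $\eta$ with probability at least $3/4$, on every model obeying the bounds $q$ and $h$. Then its maximum number of draws is $\Omega(\min\{q\ln h,q^2\}/\eta^2)$.

Take any algorithm with output $\hat\psi\sim\mathrm N(\psi,\epsilon^2)$, where $\epsilon<1/12$, and stop it at ten times its worst-case expected cost. Then $e^{\hat\psi}$ meets this requirement with $\eta=3\epsilon$. Hence, in this range of parameters, the better of Theorem 1(ii) and (iii) is optimal up to a constant factor.

Replacing the Poisson distribution was necessary to reach this cost.

**Theorem 4** *Fix $B$, $q$, $h$ and $r>0$. Suppose an algorithm returns a $\mathrm{Po}(r\psi)$ variable $S$ on every model obeying the bounds $q$ and $h$. Then on every such model, its number of draws $N$ satisfies $N\ge S$ almost surely. In particular, if $S/r$ has variance at most $\epsilon^2$, then $\mathrm E[N]\ge\psi^2/\epsilon^2$.*

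*Proof.* Fix a model and let $0<\eta\le1$. Form a second model by multiplying $\mu$ by $\eta$ and adding a point of mass 1 and energy 0. It obeys the same bounds, and its log ratio is

$$\psi_\eta=\ln\frac{1+\eta Z(0)}{1+\eta Z(B)}\le\eta Z(0).$$

At every temperature, its distribution is at least $c\eta\,\pi_\beta$ as a measure, where $c=Z(B)/(1+Z(0))$. Therefore

$$(c\eta)^n\Pr(S=k,\ N=n)\le\Pr\nolimits_\eta(S=k)\le(r\eta Z(0))^k.$$

Letting $\eta\to0$ shows that $\Pr(S=k,N=n)=0$ whenever $n<k$. Thus $\mathrm E[N]\ge r\psi$, while the variance of $S/r$ is $\psi/r$. □

Some prior bound on $\psi$ is also needed for exact normality.

**Theorem 5** *Let $B=\infty$ and $\epsilon>0$. No algorithm returns an $\mathrm N(\psi,\epsilon^2)$ variable on every model with $H\in\{0,1\}$.*

*Proof.* Give energies 0 and 1 masses $p\le1/2$ and $1-p$, so that $\psi=-\ln p$. At every temperature, each outcome has at least $p$ times the probability it has when $p=1/2$.

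When $p=1/2$, there are $n$ and $c>0$ such that the algorithm returns a negative value within $n$ draws with probability $c$. For every $p\le 1/2$, the chance of a negative output is then at least $cp^n=ce^{-n\psi}$. For large $\psi$, this exceeds the normal tail bound $e^{-\psi^2/(2\epsilon^2)}$. □

## 7. COMPARISON TO EARLIER METHODS

* Huber (2016b) converts Poisson counts into an estimate whose relative error has a known distribution. Applied to TPA, this retains the quadratic cost. To the author's knowledge, no earlier estimator with a distribution depending only on $\psi$ attains the cost in Theorem 1(ii).

* The estimator of Guo et al. (2026) has the same order of cost and uses one fixed batch of draws. The method here uses a random number of draws, and its constants, which have not been optimized, are much larger. The grid in Section 4 is essentially the one they use, and schedules of this kind go back to Bezáková et al. (2008).

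* Harris and Kolmogorov (2024) give omnithermal estimates with bounds on the error rather than an exact distribution. They do not pay the cubed logarithm in Theorem 3, and whether that factor can be removed here is left open. Adding noisy dyadic blocks is a device from differential privacy (Dwork et al., 2010).

* Moving many replicas in step along a path appears in the conveyor belt scheme of Hahn and Hünenberger (2019). Conditioning on the data to obtain a likelihood for normalizing constants is the idea of reverse logistic regression (Geyer, 1994). What is added here is that an open-ended ramp leaves $\psi$ as the only unknown, and that a first-moment bound on its curvature allows rejection to an exact normal.

* The $p$-coin in Lemma 4 combines the acceptance ratio identity of Bennett (1976) with the two-coin method of Gonçalves et al. (2017).

## 8. FULLY BAYESIAN APPROXIMATION

Huber and Schott observed that a known output distribution allows the computation itself to be analyzed by Bayes' rule. For the output $\hat\psi$ of Theorem 1, the likelihood on $0\le\psi\le q$ is proportional to $\exp(-(\hat\psi-\psi)^2/(2\epsilon^2))$, and no other feature of the model enters. The usual normal confidence intervals have exactly their nominal coverage at every level. For every real $t$, the quantity $\exp(t\hat\psi-t^2\epsilon^2/2)$ is a positive unbiased estimate of $(Z(0)/Z(B))^t$.

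These statements require exact draws, but the effect of imperfect ones is easy to bound. Suppose each draw is within total variation distance $\eta$ of its target, conditionally on the past. Coupling with an exact run that uses $N$ draws shows that the output is within $\eta\,\mathrm E[N]$ of $\mathrm N(\psi,\epsilon^2)$ in total variation.
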